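\documentclass[11pt,reqno,a4paper]{amsart}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.7cm]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\BB}{\mathbb{B}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\Risk}{\mathcal{R}}
\newcommand{\dd}{\,\mathrm{d}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\osc}{osc}

\title[Instability as an obstruction to estimation]{Instability of optimal transport maps as an obstruction to their estimation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Stability estimates for optimal transport maps yield rates for their estimation from samples of the target. We prove converse results, for a fixed and known absolutely continuous source with compact support and arbitrary targets in a ball.

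We first show that in dimension $d\geq3$, mass concentrated near two points of the source defeats every estimator. For the unstable source constructed by Letrouit, the minimax squared error is then of order exactly $1/\log n$. This answers a question of his when $d\geq 3$.

We then compare three properties of a source: estimation at a polynomial rate, H\"older stability with respect to the target, and polynomial decay of the mass near graphs of differences of convex functions. They are equivalent for $d\geq2$ if the mass of balls is bounded by a multiple of some positive power of the radius. For $d\geq3$ they are equivalent with no further assumption on the source, provided each is required only outside one ball of polynomially small radius.
\end{abstract}

\maketitle

\section{Introduction}

\subsection{Main results}
Let $d\geq2$. Balls $B(x,r)\subset\R^d$ are closed, and $\BB=B(0,1)$. By a \emph{source} we mean an absolutely continuous probability measure $\rho$ on $\BB$, identified with its density. For $\mu$ in the set $\mathcal P(\BB)$ of probability measures on $\BB$, let $T_\mu$ be the quadratic optimal transport map from $\rho$ to $\mu$. By Brenier's theorem \cite{brenier}, it is the only gradient of a convex function which pushes $\rho$ to $\mu$.

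We attach to a source its squared modulus of stability and its minimax risk. For a Borel set $U\subset\R^d$, these are
\begin{align*}
\omega(\delta,U)&=\sup\Big\{\int_U|T_\mu-T_\nu|^2\dd\rho\ :\ \mu,\nu\in\mathcal P(\BB),\ W_1(\mu,\nu)\leq\delta\Big\},\\
\Risk(n,U)&=\inf_{\widehat T}\ \sup_{\mu\in\mathcal P(\BB)}\ \EE\int_U|\widehat T-T_\mu|^2\dd\rho .
\end{align*}
The infimum runs over all measurable functions $\widehat T$, with values in $L^2(\rho;\R^d)$, of $n$ independent samples from $\mu$. The estimator may depend on $\rho$. We omit $U$ when $U=\R^d$.

If $\omega$ is small then so is $\Risk$, because one may use the plug-in estimator $T_{\mu_n}$, where $\mu_n$ is the empirical measure. Letrouit \cite{letrouit} showed that $\omega$ is not bounded by any multiple of a positive power of $\delta$ for the source
\begin{equation}\label{e:source}
\rho(x)=c_0\,r(x)^{-d}\min\big(1,(\log r(x))^{-2}\big),\qquad r(x)=\dist(x,\{e_1,-e_1\}),\quad x\in\BB,
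\end{equation}
and asked how the maps can be estimated in that case \cite[Remark 2.3]{letrouit}.

Instability does not give a statistical lower bound by itself. Two targets may be very close in Wasserstein distance and still be easy to tell apart. The targets used in \cite{letrouit} for \eqref{e:source} have two atoms, and $n$ samples identify them exactly with probability $1-2^{1-n}$. Our first result shows that for $d\geq3$ the information which drives this instability can be hidden from the samples.

\begin{theorem}\label{t:twoballs}
Let $d\geq3$ and let $\rho$ be a source. There exists $c_\rho>0$ with the following property. Let $n\geq1$, let $A_+,A_-\in\R^d$ be at distance $D>0$, and let $m,s>0$ satisfy
\begin{equation}\label{e:hyp}
\rho(B(A_+,s))\geq m,\qquad \rho(B(A_-,s))\geq m,\qquad s\leq c_\rho\,D\,m^3n^{-4}.
\end{equation}
Then $\Risk(n)\geq c_\rho m$. More precisely, $\Risk(n,B(z,D/8)^c)\geq c_\rho m$ for every $z\in\R^d$.
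\end{theorem}

Nothing is assumed about the shape of $\rho$, inside or outside the two balls. The proof only uses targets with $O(n^2)$ atoms. For the source \eqref{e:source} the resulting bound is sharp.

\begin{theorem}\label{t:log}
Let $\rho$ be given by \eqref{e:source}. If $d\geq3$, then
\[
\frac{c}{\log n}\leq\Risk(n)\leq\frac{C}{\log n}\qquad(n\geq2).
\]
The upper bound is achieved by the plug-in estimator, and it also holds for $d=2$. Moreover, for every $d\geq2$,
\[
\frac{c}{|\log\delta|}\leq\omega(\delta)\leq\frac{C}{|\log\delta|}\qquad(0<\delta\leq1/2).
\]
The constants $c,C>0$ depend only on $d$.
\end{theorem}

We turn to general sources. Let $e$ be a unit vector, let $x'$ be the orthogonal projection of $x$ on $e^\perp$, and let $f,g$ be convex $1$-Lipschitz functions on $e^\perp$. We call $\Sigma=\{x\cdot e=f(x')-g(x')\}$ a \emph{sheet}, and we set
\[
\Sigma^t=\{x:|x\cdot e-f(x')+g(x')|\leq t\},\qquad \kappa(t,U)=\sup_\Sigma\rho(\Sigma^t\cap U).
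\]
We also use the related quantity
\[
\Theta(t,U)=\sup_\phi\int_U(\osc_t\phi)^2\dd\rho,\qquad \osc_t\phi(x)=\diam\partial\phi(B(x,t)),
\]
where $\phi$ runs over convex $1$-Lipschitz functions on $\R^d$. Each of the following three conditions asks for constants $K>0$ and $\alpha\in(0,1]$ such that the stated bound holds.
\begin{itemize}
\item[(E)] \emph{Polynomial estimation:} $\Risk(n)\leq Kn^{-\alpha}$ for all $n\geq1$.
\item[(S)] \emph{H\"older stability:} $\omega(\delta)\leq K\delta^\alpha$ for all $\delta\in(0,1]$.
\item[(G)] \emph{Geometric condition:} $\kappa(t)\leq Kt^\alpha$ for all $t\in(0,1]$.
\end{itemize}
Since $W_1\leq W_p\leq2W_1^{1/p}$ on $\mathcal P(\BB)$, condition (S) is unchanged if $W_1$ is replaced by $W_p$ with $p<\infty$. We shall see that (G)$\Rightarrow$(S)$\Rightarrow$(E) for every source. Our concern is with the converse implications.

\begin{theorem}\label{t:diffuse}
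Let $d\geq2$, and let $\rho$ be a source such that $\rho(B(x,r))\leq K_0r^\beta$ for all $x,r$ and some $K_0,\beta>0$. Then {\rm(E)}, {\rm(S)} and {\rm(G)} are equivalent. Moreover, for $n\geq2K_0$,
\begin{equation}\label{e:twosided}
c\,\Theta(n^{-4/\beta})\leq\Risk(n)\leq\Theta\big(n^{-\frac1{2d+4}}\big)+Cn^{-\frac1{2d+4}},
\end{equation}
where $c,C>0$ depend only on $d$.
\end{theorem}

The exponent $\beta$ may be arbitrarily small. To remove this assumption, we allow one exceptional ball. Let (E$^\circ$), (S$^\circ$), (G$^\circ$) be the conditions obtained by replacing the three bounds above with
\[
\Risk\big(n,B(z_n,n^{-\alpha})^c\big)\leq Kn^{-\alpha},\quad
\omega\big(\delta,B(z_\delta,\delta^{\alpha})^c\big)\leq K\delta^{\alpha},\quad
\kappa\big(t,B(z_t,t^{\alpha})^c\big)\leq Kt^{\alpha},
\]
for some choice of centers. The centers may depend on $n$, $\delta$ or $t$, but not on the targets or on the sheet.

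\begin{theorem}\label{t:all}
For every source in dimension $d\geq3$, the conditions {\rm(E$^\circ$)}, {\rm(S$^\circ$)} and {\rm(G$^\circ$)} are equivalent. For every source in dimension $d=2$, the conditions {\rm(S$^\circ$)} and {\rm(G$^\circ$)} are equivalent.
\end{theorem}

Thus, outside one small ball, concentration near sheets is the only mechanism that can destroy H\"older stability. When $d\geq3$ it always destroys polynomial estimation as well. Single points play a special role because $\omega$ and $\Risk$ are unchanged when $\rho$ is shrunk towards a point by a homothety, whereas $\kappa(t)$ then tends to $1$.

Two questions are not settled here. We do not characterize what happens inside the exceptional ball, and we do not know whether the rate $1/\log n$ is optimal for \eqref{e:source} when $d=2$. We have not optimized the exponents.

\subsection{Previous works}
H\"older stability for arbitrary compactly supported targets was proved for densities bounded above and below on convex sets in \cite{delmer}, and on John domains with rectifiable boundary in \cite{letmer}. These papers also review earlier results. The lower bound on the density and the assumptions on the support were removed by Cazelles, Pauwels and Portales \cite{cpp}, who derived estimation rates, and by M\'erigot \cite{merigot}, who obtained the sharp exponent $1/4$ in $W_1$. Ford \cite{ford} treats measures with $\rho(B(x,r))\leq K_0r^\beta$ for some $\beta>d-1$, and Wang and Wang \cite{wang} treat $L^p$ densities. These are sufficient conditions, and the sharpness of the exponents is shown on particular sources. The lower bounds of the present paper apply to each source separately.

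Our upper bounds follow \cite{merigot,ford}, and we claim no novelty for that method. It rests on the integrated oscillation of subdifferentials, introduced by Carlier, Delalande and M\'erigot \cite{cdm}. Sheets come from Zaj\'{\i}\v{c}ek's description \cite{zajicek} of the points where a convex function is not differentiable. Gigli \cite{gigli} showed that giving no mass to such hypersurfaces is necessary and sufficient for the conclusion of Brenier's theorem to hold for all targets. Theorems \ref{t:diffuse} and \ref{t:all} are quantitative counterparts of his result.

Minimax rates are known for regular sources when the map is smooth \cite{hutter} and in the semi-discrete setting \cite{pooladian}. Balakrishnan \cite{bala} uses two-point tests to separate the estimation of $T_\mu$ from that of an arbitrary map pushing $\rho$ to $\mu$. We use the classical reduction to testing between mixtures \cite[Chapter 2]{tsybakov}. We also use the idea, familiar from distribution testing (see e.g.\ \cite{paninski}), that a mixture reveals nothing until two samples fall in the same block.

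In the sequel, $c$ and $C$ denote positive constants depending only on $d$, unless otherwise stated.

\section{Proof of Theorem \ref{t:twoballs}}

\subsection{Idea of the proof}
Place $A_\pm$ on the $x_1$-axis. The atoms of our targets lie very close to a convex polygonal line in the $(x_2,x_3)$-plane. Some of them have a tiny first coordinate $\pm\tau$, which we call a \emph{label}. Points near the axis are almost indifferent to the other coordinates of an atom. Hence, if a labelled atom is left to these points, its label decides whether it is served from the side of $A_+$ or from the side of $A_-$.

We arrange that all labelled atoms left to these points carry the same label $\theta\tau$. The sign $\theta$ then changes the map on a set of mass comparable to $m$. To hide $\theta$, we add decoys with label $-\theta\tau$, which are taken by mass far from the axis. A random switch, acting on the nearby unlabelled atoms, decides whether a labelled atom is a decoy. One sample shows either a label or a switch. As with a one-time pad, $\theta$ can be read only from a label together with its own switch.

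\subsection{The targets}\label{s:targets}
We use targets in $B(0,3)$. Dividing them by $3$ divides the risk by $9$.

Choose $L$ such that the density $\rho_0=\min(\rho,L)$ has mass at least $3/4$, and set $C_1=\max(8,L\operatorname{vol}B(0,3))$. By absolute continuity, there is $r_0\in(0,1]$ such that the $4r_0$-neighborhood of any affine subspace of codimension two has $\rho$-mass at most $10^{-3}$. The constant $c_\rho\leq1/8$ will depend only on $C_1$ and $r_0$.

Assume \eqref{e:hyp}. Both balls meet $\BB$ and $s\leq D/8$, so $D<3$. After an isometry we may suppose that $A_\pm=\pm\frac D2e_1$ and that $\rho$ is supported in $B(0,3)$. Let $Z=\{x:|(x_2,x_3)|\leq4r_0\}$.

\smallskip
\emph{A sector with little mass near the axis.}
Divide the $(x_2,x_3)$-plane into $M=\lceil C_1/m\rceil$ equal angular sectors, viewed as subsets of $\R^d$. The sum over these sectors $W$ of $\rho_0(W\setminus Z)-200\rho(W\cap Z)$ is at least $1/2$. So one of them satisfies
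\[
\Lambda_*:=\rho_0(W\setminus Z)\geq\frac1{2M}\geq\frac m{4C_1},\qquad\rho(W\cap Z)\leq\frac{\Lambda_*}{200}.
\]
Also $\Lambda_*\leq C_1/M\leq m$. Rotate the $(x_2,x_3)$-plane so that
\[
W=\{x_2>0,\ |x_3|<ax_2\},\qquad a=\tan(\pi/M).
\]
We have $\pi/M\leq a\leq\min(2\pi/M,1/2)$. In particular $W\cap\{x_2\leq2r_0\}\subset Z$.

Let $N=\lceil64C_1\rceil n^2$. Divide $[-a,a]$ into consecutive equal intervals $J_1,\dots,J_N$, and put $J_0=(-\infty,-a]$ and $J_{N+1}=[a,\infty)$. For $1\leq j\leq N$ let
\[
W_j=\{x_2>0,\ x_3/x_2\in J_j\},\qquad\lambda_j=\rho_0(W_j\setminus Z).
\]
The angle of $W_j$ is at most $2a/N$, so $\lambda_j\leq2m/N$. In particular $\lambda_1+\lambda_N\leq\Lambda_*/4$. Choose a residue class modulo $3$ whose intersection $I$ with $\{2,\dots,N-1\}$ satisfies $\Lambda:=\sum_{i\in I}\lambda_i\geq\Lambda_*/4$. Then
\begin{equation}\label{e:masses}
\frac m{16C_1}\leq\Lambda\leq m,\qquad\rho(W\cap\{x_2\leq2r_0\})\leq\frac\Lambda{50},\qquad\max_{i\in I}\lambda_i\leq\frac1{256n^2}.
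\end{equation}

Set
\[
\eta=\frac a{N^2},\qquad\zeta=\frac{r_0\Lambda}{200},\qquad\tau=\frac{\eta\zeta\Lambda}{700}.
\]
Then $\tau\leq r_0$, and $\tau$ is bounded below by $m^3n^{-4}$ times a positive constant depending on $C_1$ and $r_0$. For $c_\rho$ small enough, \eqref{e:hyp} therefore gives
\begin{equation}\label{e:ssmall}
s\leq\tau D/100.
\end{equation}
By averaging over $r\in[r_0,2r_0]$, we can fix $r$ in this interval such that
\begin{equation}\label{e:layer}
\rho(\{|x_2-r|\leq\zeta\})\leq2\zeta/r_0=\Lambda/100.
\end{equation}

\smallskip
\emph{The switches.}
Let $g$ be the piecewise affine interpolant of $u^2/(2a)$ at the endpoints of $J_1,\dots,J_N$, continued with slope $-2$ on $J_0$ and slope $2$ on $J_{N+1}$. For $i\in I$, let $\chi_i$ be the continuous function which is affine on each $J_j$, equals $1$ on $J_i$, and vanishes outside $J_{i-1}\cup J_i\cup J_{i+1}$. For $\varepsilon\in\{0,1\}^I$ put
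\[
g_\varepsilon=g-\eta\sum_{i\in I}\varepsilon_i\chi_i .
\]
On $J_1,\dots,J_N$, the slopes of $g$ increase by steps of $2/N$ from $-1+1/N$ to $1-1/N$. The perturbation changes each slope by at most $1/(2N)$. Hence $g_\varepsilon$ is convex. Writing $g_\varepsilon(u)=v_j+b_ju$ on $J_j$, the slopes $b_j$ are distinct, and
\[
|b_j|\leq1\quad(1\leq j\leq N),\qquad |v_j|\leq3a/2\quad(0\leq j\leq N+1),\qquad v_0=v_{N+1}=-3a/2 .
\]
Define
\[
P_j=(0,v_j,b_j,0,\dots,0),\qquad h(x)=\max_{0\leq j\leq N+1}x\cdot P_j .
\]
For a.e.\ $x$, the maximum is attained at an index $j(x)$ which does \emph{not} depend on $\varepsilon$. Indeed, if $x_2>0$ it is given by $x_3/x_2\in J_{j(x)}$. If $x_2<0$ it is $0$ or $N+1$, according to the sign of $x_3$.

Each point $P_j$ depends on at most one of the bits $\varepsilon_i$, and $P_0,P_{N+1}$ depend on none. For $i\in I$ we have $P_i=\overline P_i-\varepsilon_i\eta e_2$, where $\overline P_i$ is independent of $\varepsilon$. Our reference map is
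\[
T^0(x)=P_{j(x)}+\eta\mathbf 1_{\{x_2>r\}}e_2 .
\]

\smallskip
\emph{The labels.}
For $i\in I$, let $\rho_i$ be the restriction of $\rho_0$ to $W_i\setminus Z$. It has mass $\lambda_i$ and is carried by $\{x_2>r\}$. Let $\rho_\pm$ be the multiple of $\rho|_{B(A_\pm,s)}$ with mass $\Lambda$. It is carried by $Z\cap\{x_2\leq r\}$. These measures are mutually singular and bounded by $\rho$, so
\[
\rho'=\rho-\rho_+-\rho_--\sum_{i\in I}\rho_i
\]
is a nonnegative measure of mass $1-3\Lambda$. For $\theta\in\{+1,-1\}$ and $i\in I$, set
\[
\sigma_i=\theta(-1)^{\varepsilon_i},\qquad Q_i=\overline P_i+\sigma_i\tau e_1,\qquad
Q_i'=\begin{cases}\overline P_i+\eta e_2&\text{if }\varepsilon_i=0,\\P_0&\text{if }\varepsilon_i=1.\end{cases}
\]
Our targets are the probability measures
\begin{equation}\label{e:target}
\mu_{\theta,\varepsilon}=T^0_{\#}\rho'+\Lambda\delta_{P_0}+\sum_{i\in I}\lambda_i(\delta_{Q_i}+\delta_{Q_i'}),
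\end{equation}
which are supported in $B(0,3)$. Let $\PP_\theta$ describe the experiment in which $\varepsilon$ is drawn uniformly, and then $n$ independent samples are drawn from $\mu_{\theta,\varepsilon}$.

\begin{lemma}\label{l:hidden}
For every event $F$ determined by the samples, $|\PP_+(F)-\PP_-(F)|\leq1/256$.
\end{lemma}

\begin{proof}
We generate each sample from \eqref{e:target} by first drawing an instruction. The possible instructions are:
\begin{itemize}
\item ``output $T^0(x)$'', with $x$ distributed according to $\rho'$;
\item ``output $P_0$'', with probability $\Lambda$;
\item ``output $Q_i$'' and ``output $Q_i'$'', each with probability $\lambda_i$.
\end{itemize}
Their law does not depend on $(\theta,\varepsilon)$. The instruction ``output $Q_i$'' reads only $\sigma_i$. Every other instruction reads at most one bit $\varepsilon_i$, and does not read $\theta$.

By \eqref{e:masses}, the probability that the $n$ instructions read both $\sigma_i$ and $\varepsilon_i$ for some $i$ is at most $n^2\max_i\lambda_i\leq1/256$. For any list of instructions for which this does not occur, the variables that are read are independent fair bits under both $\PP_+$ and $\PP_-$. The two conditional laws of the samples then coincide.
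\end{proof}

\subsection{The optimal maps}
Fix $(\theta,\varepsilon)$, and let $T$ be the optimal map from $\rho$ to $\mu=\mu_{\theta,\varepsilon}$. Every atom $y$ of $\mu$ can be written in a unique way as
\[
y=P_j+k\eta e_2+y_1e_1,\qquad k\in\{0,1\},\quad y_1\in\{0,\pm\tau\}.
\]
We call it \emph{lower} if $k=0$ and \emph{upper} if $k=1$. The atoms $Q_i$ with $\varepsilon_i=1$ are upper; these are the decoys. The atoms $Q_i$ with $\varepsilon_i=0$ are lower and have $y_1=\theta\tau$. They form a set $\mathcal S$ of mass
\[
\Lambda_0=\sum_{i\in I:\ \varepsilon_i=0}\lambda_i .
\]
Let $\mathcal O$ be the set of the other lower atoms. They all have $y_1=0$.

For an atom $y$ as above, define
\[
G(x,y)=\big[h(x)-x\cdot P_j\big]+\eta\big[(x_2-r)_+-k(x_2-r)\big].
\]
Both brackets are nonnegative. The cost
\[
\mathsf c(x,y)=G(x,y)-x_1y_1
\]
differs from $-x\cdot y$ by a function of $x$ plus a function of $y$. Thus $T$ is optimal for $\mathsf c$, and its graph over a set of full measure is $\mathsf c$-cyclically monotone.

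We compare $T$ with the following coupling $\gamma^0$ of $\rho$ and $\mu$.
\begin{itemize}
\item The measure $\rho'$ is sent by $T^0$.
\item The measure $\rho_i$ is sent to $Q_i'$ if $\varepsilon_i=0$, and to $Q_i$ if $\varepsilon_i=1$.
\item A part of $\rho_\theta$ of mass $\Lambda_0$ fills the atoms of $\mathcal S$.
\item The rest of $\rho_++\rho_-$, of mass $2\Lambda-\Lambda_0$, is sent to $P_0$.
\end{itemize}
We have $G=0$ on the first two parts. For the last two, note that
\begin{equation}\label{e:Gsmall}
G(x,y)\leq6s\qquad\text{if $x\in B(A_\pm,s)$ and $y$ is a lower atom.}
\end{equation}

Let $E$ be the set of points $x$ such that either $x_2\leq r$ and $T(x)$ is upper, or $x_2>r$ and $T(x)$ is lower. Optimality, the bound $|x_1y_1|\leq3\tau$ and \eqref{e:ssmall} give
\[
\eta\int_E|x_2-r|\dd\rho\leq\int G(x,T(x))\dd\rho\leq6s+6\tau\leq7\tau .
\]
Together with \eqref{e:layer}, this yields
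\begin{equation}\label{e:E}
\rho(E)\leq\frac\Lambda{100}+\frac{7\tau}{\eta\zeta}=\frac\Lambda{50}.
\end{equation}
We can now locate the mass which $T$ sends to $\mathcal S$.

\begin{lemma}\label{l:side}
We have $\rho(\{x:T(x)\in\mathcal S,\ \theta x_1<D/4\})\leq\Lambda/50$.
\end{lemma}

\begin{proof}
Let $(X,Y^0)$ have law $\gamma^0$, and let $Y=T(X)$. Both $Y^0$ and $Y$ have law $\mu$. For two atoms, write $y\to y'$ if $\PP(Y^0=y,Y=y')>0$. Let $\mathcal V$ consist of $\mathcal S$ and of the endpoints of all directed paths which start in $\mathcal S$ and whose other vertices lie in $\mathcal O$. We claim that
\begin{equation}\label{e:claim}
\theta X_1\geq D/4\quad\text{almost surely on }\{Y^0\in\mathcal V,\ Y\in\mathcal S\}.
\end{equation}

If $Y^0\in\mathcal S$, this holds because $X\in B(A_\theta,s)$. Otherwise there is a path $y^0\to y^1\to\dots\to y^\ell=Y^0$, with $y^0\in\mathcal S$ and distinct $y^1,\dots,y^\ell\in\mathcal O$. Put $x^\ell=X$ and $y^{\ell+1}=Y$. For $0\leq j<\ell$, choose a point $x^j$, outside the relevant null sets, which $\gamma^0$ couples with $y^j$ and which satisfies $T(x^j)=y^{j+1}$. In particular $x^0\in B(A_\theta,s)$. Cyclical monotonicity gives
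\[
\sum_{j=0}^\ell\mathsf c(x^j,y^{j+1})\leq\mathsf c(x^0,y^{\ell+1})+\sum_{j=1}^\ell\mathsf c(x^j,y^j).
\]
The left-hand side is at least $-\theta\tau X_1$. By \eqref{e:Gsmall}, the first term on the right is at most $6s-\tau(D/2-s)$. The terms of the last sum vanish, except possibly the one with $y^j=P_0$, which is at most $6s$. Using \eqref{e:ssmall}, we obtain
\[
\theta X_1\geq\frac D2-s-\frac{12s}\tau\geq\frac D4 ,
\]
which proves \eqref{e:claim}.

Almost surely on $\{Y^0\in\mathcal V,\ Y\notin\mathcal V\}$, the atom $Y$ is upper, by the definition of $\mathcal V$. On this event we also have $X_2\leq r$, because $Y^0$ is lower. Hence $X\in E$. Since $Y^0$ and $Y$ have the same law,
\[
\PP(Y^0\notin\mathcal V,\ Y\in\mathcal S)\leq\PP(Y^0\notin\mathcal V,\ Y\in\mathcal V)=\PP(Y^0\in\mathcal V,\ Y\notin\mathcal V)\leq\rho(E).
\]
We conclude by \eqref{e:E} and \eqref{e:claim}.
\end{proof}

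Every atom satisfies either $|y_3|\leq1$ or $|y_3|=2$. In the first case we call it \emph{central}. All atoms of $\mathcal S$ are central. Let
\[
F_\pm=\{x_2\leq r,\ \pm x_1\geq D/4\}.
\]
Lemma \ref{l:side} and \eqref{e:E} show that
\begin{equation}\label{e:many}
\rho(\{x\in F_\theta:T(x)\text{ is central}\})\geq\Lambda_0-2\Lambda/50 .
\end{equation}
The central atoms of $\mathcal O$ have total mass $\rho'(W\cap\{x_2\leq r\})$, which is at most $\Lambda/50$ by \eqref{e:masses}. Counting separately the atoms of $\mathcal S$, the upper atoms and the atoms of $\mathcal O$, we get
\begin{equation}\label{e:few}
\rho(\{x\in F_{-\theta}:T(x)\text{ is central}\})\leq3\Lambda/50 .
\end{equation}

\subsection{End of the proof of Theorem \ref{t:twoballs}}
A ball $B(z,D/8)$ misses $F_+$ or $F_-$. Suppose that it misses $F_+$; in the other case, exchange the signs below. Given an estimator $\widehat T$, set
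\[
\mathcal L=\int_{F_+}|\widehat T-T|^2\dd\rho,\qquad\mathcal J=\rho(\{x\in F_+:|\widehat T(x)\cdot e_3|\leq3/2\}).
\]
The statistic $\mathcal J$ depends only on the samples.

If $\mathcal L<\Lambda/40$, then $|\widehat T-T|<1/2$ on $F_+$, outside a set of mass less than $\Lambda/10$. When $\theta=-1$, this forces $\mathcal J\leq\Lambda/4$ by \eqref{e:few}. When $\theta=+1$ and $\Lambda_0\geq\Lambda/2$, it forces $\mathcal J>\Lambda/4$ by \eqref{e:many}. Flipping all the bits $\varepsilon_i$ changes $\Lambda_0$ into $\Lambda-\Lambda_0$, so $\PP_+(\Lambda_0<\Lambda/2)\leq1/2$. By Lemma \ref{l:hidden},
\[
\PP_+(\mathcal L\geq\Lambda/40)+\PP_-(\mathcal L\geq\Lambda/40)\geq\PP_+(\mathcal J\leq\Lambda/4)-\frac12+\PP_-(\mathcal J>\Lambda/4)\geq\frac14 .
\]
So one of the targets $\mu_{\theta,\varepsilon}$ has expected loss at least $\Lambda/320$. Since $\Lambda\geq m/(16C_1)$, the theorem follows. \qed

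\begin{remark}
The assumption $d\geq3$ provides one coordinate for the labels and two others for the polygonal line. It is used nowhere else.
\end{remark}

\section{Proof of Theorem \ref{t:log}}

\subsection{Upper bounds}
In this subsection $d\geq2$, $\rho$ is any source and $U$ is any Borel set. The first lemma is the argument of \cite{merigot,ford}; see in particular \cite[Lemma 2.4]{ford}.

\begin{lemma}\label{l:upper}
For $t\in(0,1]$ and $\mu,\nu\in\mathcal P(\BB)$,
\[
\int_U|T_\mu-T_\nu|^2\dd\rho\leq\Theta(t,U)+\frac{16}t\,W_1(\mu,\nu).
\]
\end{lemma}

\begin{proof}
Write $T_\mu=\nabla\phi$ and $T_\nu=\nabla\psi$, with $\phi,\psi$ convex and $1$-Lipschitz on $\R^d$. The function $\phi^c(y)=\sup_{|x|\leq2}(x\cdot y-\phi(x))$ is $2$-Lipschitz. For $x\in\BB$, the quantity $G_\phi(x,y)=\phi(x)+\phi^c(y)-x\cdot y$ is nonnegative, and it vanishes when $y=\nabla\phi(x)$. With the same notation for $\psi$,
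\[
\int\big[G_\phi(x,T_\nu(x))+G_\psi(x,T_\mu(x))\big]\dd\rho=\int(\phi^c-\psi^c)\dd(\nu-\mu)\leq4W_1(\mu,\nu).
\]
Fix $x$, let $y=T_\nu(x)$, and write $y-\nabla\phi(x)=qe$ with $|e|=1$ and $0\leq q\leq2$. For $y'\in\partial\phi(x+te)$,
\[
G_\phi(x,y)\geq\phi(x)-\phi(x+te)+te\cdot y\geq te\cdot(y-y')\geq t\big(q-\osc_t\phi(x)\big).
\]
Hence $q^2\leq q\osc_t\phi(x)+2G_\phi(x,y)/t$, and so $q^2\leq\osc_t\phi(x)^2+4G_\phi(x,y)/t$. It remains to integrate over $U$.
\end{proof}

Comparing $\mu_n$ and $\mu$ on a grid of mesh $\ell\leq 1$ gives $\EE W_1(\mu_n,\mu)\leq C(\ell+\ell^{-d/2}n^{-1/2})$. Therefore $\EE W_1(\mu_n,\mu)\leq C\delta_n^2$, where $\delta_n=n^{-1/(2d+4)}$. By Lemma \ref{l:upper} and by Markov's inequality respectively, the plug-in estimator yields
\begin{equation}\label{e:plugin}
\Risk(n,U)\leq\Theta(\delta_n,U)+C\delta_n,\qquad\Risk(n,U)\leq\omega(\delta_n,U)+C\delta_n .
\end{equation}

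The second lemma is a quantitative form of Zaj\'{\i}\v{c}ek's covering argument \cite{zajicek}.

\begin{lemma}\label{l:sheets}
For $t>0$ and $\eta\in(0,1]$,
\[
\tfrac12\kappa(t,U)\leq\Theta(t,U)\leq\eta^2+C\eta^{-2d}\kappa(5t/\eta,U).
\]
\end{lemma}

\begin{proof}
Given a sheet $\Sigma$, the function $\phi(x)=2^{-1/2}\max(x\cdot e+g(x'),f(x'))$ is convex and $1$-Lipschitz, and $\osc_t\phi\geq2^{-1/2}$ on $\Sigma^t$. This proves the first inequality.

For the second, let $\phi$ be convex and $1$-Lipschitz, with Legendre transform $\phi^*$. Fix an $r$-net of $\BB$ with $r=\eta/20$ and at most $C\eta^{-d}$ points. Suppose that $\osc_t\phi(x)>\eta$, and choose $y^0,y^1\in\partial\phi(B(x,t))$ with $|y^1-y^0|>\eta$. The inequality
\begin{equation}\label{e:almost}
\phi(x)+\phi^*(y)-x\cdot y\leq2t
\end{equation}
holds at $y^0$ and $y^1$. By convexity it holds on the segment joining them.

Let $\bar p=(3y^0+y^1)/4$ and $\bar q=(y^0+3y^1)/4$, and choose net points $p,q$ within distance $r$ of $\bar p,\bar q$. Put $\ell=|q-p|\geq8r$ and $e=(q-p)/\ell$. We have $|(\bar p-p)\cdot e|\leq r$ and $(\bar q-\bar p)\cdot e\geq\ell-2r$. So the segment meets $p+e^\perp$ at a point $\bar p+u(\bar q-\bar p)$ with $|u|\leq1/2$. This point is within distance $r+(\ell+2r)/2\leq\ell$ of $p$. The same holds for $q$. Consequently
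\[
f_p(x')=\sup\{x'\cdot w-\phi^*(p+w):w\in e^\perp,\ |w|\leq\ell\}
\]
and the analogous function $f_q$ are finite, convex and $\ell$-Lipschitz on $e^\perp$. They depend only on $\phi$ and on the pair $(p,q)$.

By \eqref{e:almost} and the Fenchel--Young inequality, both $x\cdot p+f_p(x')$ and $x\cdot q+f_q(x')$ lie in $[\phi(x)-2t,\phi(x)]$. Thus
\[
\big|x\cdot e-f_p(x')/\ell+f_q(x')/\ell\big|\leq2t/\ell\leq5t/\eta .
\]
We have covered $\{\osc_t\phi>\eta\}$ by at most $C\eta^{-2d}$ sets of the form $\Sigma^{5t/\eta}$. Since $\osc_t\phi\leq2$, the lemma follows.
\end{proof}

\subsection{A lower bound on the modulus}
The next lemma adapts the rotation used in \cite{letrouit} to sources without symmetry.

\begin{lemma}\label{l:tilt}
Let $d\geq2$ and let $\rho$ be a source. Suppose that $\rho(B(A_\pm,s))\geq m$, where $D=|A_+-A_-|\geq8s>0$. Then $\omega(8s/D,B(z,D/8)^c)\geq m/4$ for every $z\in\R^d$.
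\end{lemma}

\begin{proof}
We may assume that $A_\pm=\pm\frac D2e_1$. Let $\delta=8s/D$. After a reflection if necessary, $\{x_2+\delta x_1>0\}$ has at least as much mass as $H_-=\{x_2-\delta x_1>0\}$. Choose $u\geq0$ such that $H_+=\{x_2+\delta x_1>u\}$ has the same mass as $H_-$.

The maps $T_\pm=\frac12(e_2\pm\delta e_1)\mathbf 1_{H_\pm}$ are gradients of convex functions. They push $\rho$ to measures in $\mathcal P(\BB)$ at $W_1$-distance at most $\delta$. The set $H_-\setminus H_+$ contains $B(A_-,s)$. The set $H_+\setminus H_-$ has the same mass, hence mass at least $m$, and it lies in $\{x_1>0\}$. A ball of radius $D/8$ cannot meet both $B(A_-,s)$ and $\{x_1>0\}$. Since $|T_+-T_-|\geq1/2$ on the symmetric difference of $H_+$ and $H_-$, the lemma follows.
\end{proof}

\subsection{End of the proof of Theorem \ref{t:log}}
For the source \eqref{e:source}, polar coordinates show that $\rho(B(\pm e_1,s))$ is comparable to $1/|\log s|$ for small $s$. The lower bound uses that $\BB$ contains a truncated cone with vertex $\pm e_1$.

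Lemma \ref{l:tilt}, with $s=\delta/4$, gives the lower bound on $\omega(\delta)$ for small $\delta$. If $d\geq3$, take $s=n^{-5}$ and $m=c/\log n$. Then \eqref{e:hyp} holds for large $n$, and Theorem \ref{t:twoballs} gives the lower bound on $\Risk(n)$. The other values of $\delta$ and $n$ follow by monotonicity.

Outside the two balls $B(\pm e_1,s)$, the density is at most $Cs^{-d}$. The volume of $\Sigma^t\cap\BB$ is at most $Ct$ for every sheet $\Sigma$. Lemma \ref{l:sheets}, with $\eta=s$, therefore gives
\begin{equation}\label{e:split}
\Theta(t)\leq4\rho\big(B(e_1,s)\cup B(-e_1,s)\big)+s^2+Cs^{-3d-1}t .
\end{equation}
With $s=t^{1/(3d+3)}$ we obtain $\Theta(t)\leq C/|\log t|$. The upper bounds now follow from \eqref{e:plugin} and from Lemma \ref{l:upper} with $t=\sqrt\delta$. \qed

\begin{remark}
Let $d\geq3$, and consider the densities proportional to $r(x)^{-d+\beta}$ of \cite[Remark 2.1]{letrouit}, with $0<\beta\leq1/6$. Now $\rho(B(\pm e_1,s))$ is comparable to $s^\beta$. Apply Theorem \ref{t:twoballs} with $s$ a small multiple of $n^{-8}$, and use \eqref{e:split} as above. This gives
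\[
c\,n^{-8\beta}\leq\Risk(n)\leq C\,n^{-\beta/((3d+3)(2d+4))},
\]
with constants depending on $d$ and $\beta$. The minimax exponent thus vanishes linearly as $\beta\to0$.
\end{remark}

\section{Proof of Theorem \ref{t:diffuse}}

\subsection{The direct implications}

\begin{lemma}\label{l:direct}
For every source in dimension $d\geq2$, we have {\rm(G)$\Rightarrow$(S)$\Rightarrow$(E)} and {\rm(G$^\circ$)$\Rightarrow$(S$^\circ$)$\Rightarrow$(E$^\circ$)}.
\end{lemma}

\begin{proof}
Given $\delta\in(0,1]$, set $u=\delta^{1/4}$, $\eta=u^{\alpha/(2d+2)}$ and $t=\eta u/5$, so that $t\geq\sqrt\delta/5$. If $\kappa(u,U)\leq Ku^\alpha$, then Lemmas \ref{l:upper} and \ref{l:sheets} give
\[
\omega(\delta,U)\leq(1+CK)\delta^{\alpha/(4d+4)}+80\sqrt\delta .
\]
Taking $U=\R^d$ or $U=B(z_u,u^\alpha)^c$ proves the first implication of each chain. The second follows from \eqref{e:plugin}. In both steps we use that decreasing the exponent only enlarges the exceptional ball.
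\end{proof}

\subsection{A lower bound away from heavy balls}
Where the mass is spread over many small cubes, we translate a potential by an independent random vector on each cube. A cube which produces no sample reveals nothing about its vector.

\begin{proposition}\label{p:light}
Let $d\geq2$, let $\rho$ be a source, and let $\ell\in(0,1]$. If $U$ is a Borel set such that $\rho(B(x,\ell))\leq1/(2n)$ for all $x\in U$, then
\[
\Risk(n,U)\geq c\,\Theta(\ell^2,U).
\]
\end{proposition}

\begin{proof}
Let $t=\ell^2$, let $\phi$ be convex and $1$-Lipschitz, and let $v$ be uniform in $B(0,2t)$. We first check that
\begin{equation}\label{e:variance}
\EE|\nabla\phi(x+v)-w|^2\geq c\,\osc_t\phi(x)^2\qquad\text{for all }x,w\in\R^d
\end{equation}
(compare \cite[Lemma 2.1]{ford}). Let $x^0\in B(x,t)$ and $y\in\partial\phi(x^0)$, with $y\neq w$. By monotonicity, $(\nabla\phi(z)-w)\cdot(z-x^0)\geq(y-w)\cdot(z-x^0)$ for a.e.\ $z$. Hence $|\nabla\phi(z)-w|\geq|y-w|/2$ when $z-x^0$ makes an angle at most $\pi/3$ with $y-w$. Such points $z\in B(x^0,t)$ fill a fixed proportion of $B(x,2t)$. Taking the supremum over $y$ gives \eqref{e:variance}.

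Tile $\R^d$ by cubes $Q$ of diameter $\ell$. Let $Q^*$ be the open cube with the same center as $Q$ and half its side. By averaging over translations of the tiling, we may assume that
\begin{equation}\label{e:cores}
\sum_Q\int_{U\cap Q^*}(\osc_t\phi)^2\dd\rho\geq2^{-d}\int_U(\osc_t\phi)^2\dd\rho .
\end{equation}
Choose smooth functions $\chi_Q$ supported in the interior of $Q$, equal to $1$ on $Q^*$, with $|\nabla\chi_Q|\leq C/\ell$ and $|\nabla^2\chi_Q|\leq C/\ell^2$. For the finitely many cubes meeting $\BB$, let $v_Q$ be independent copies of $v$, and set
\[
V(x)=\sum_Q\chi_Q(x)v_Q,\qquad\psi(x)=\phi(x+V(x))+\frac\lambda2|x|^2 .
\]
Since $t=\ell^2$, the first and second derivatives of $V$ are bounded by $C$. Fix $\lambda=\lambda(d)$ so that $y\cdot V(x)+\lambda|x|^2/2$ is convex for all $|y|\leq1$. Then
\[
\psi(x)=\sup_{|y|\leq1}\Big(y\cdot x+y\cdot V(x)+\frac\lambda2|x|^2-\phi^*(y)\Big)
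\]
is convex, and $|\nabla\psi|\leq L$ a.e.\ on $\BB$ for some $L=L(d)$. So $T=\nabla\psi/L$ is the optimal map from $\rho$ to the random target $T_\#\rho\in\mathcal P(\BB)$. Its restriction to $Q$ depends only on $v_Q$, and
\[
T(x)=\big(\nabla\phi(x+v_Q)+\lambda x\big)/L\qquad\text{for a.e. }x\in Q^*.
\]

Realize the samples as $T(X_1),\dots,T(X_n)$, where the $X_k$ are independent with law $\rho$ and independent of the $v_Q$. If $Q$ meets $U$, then $\rho(Q)\leq1/(2n)$, so with probability at least $1/2$ no $X_k$ lies in $Q$. Conditionally on this event, $v_Q$ is still uniform and is independent of the samples. By \eqref{e:variance}, every estimator satisfies
\[
\EE\int_{U\cap Q^*}|\widehat T-T|^2\dd\rho\geq c\int_{U\cap Q^*}(\osc_t\phi)^2\dd\rho .
\]
Sum over $Q$, use \eqref{e:cores}, and bound the average over the random target by the supremum over all targets. Taking the supremum over $\phi$ completes the proof.
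\end{proof}

\subsection{End of the proof of Theorem \ref{t:diffuse}}
If $n\geq2K_0$ and $\ell=n^{-2/\beta}$, every ball of radius $\ell$ has mass at most $1/(2n)$. Proposition \ref{p:light} and \eqref{e:plugin} give \eqref{e:twosided}. If (E) holds, then \eqref{e:twosided} and Lemma \ref{l:sheets} give $\kappa(n^{-4/\beta})\leq CKn^{-\alpha}$ for $n\geq2K_0$. Since $\kappa$ is nondecreasing, (G) follows. The other implications are in Lemma \ref{l:direct}. \qed

\begin{remark}
Curved sheets cannot be replaced by hyperplanes. For $d\geq2$, consider the source proportional to
\[
(1-|x|)^{-1}\big(1-\log(1-|x|)\big)^{-2}.
\]
It gives mass $O(r^{d-1})$ to balls of radius $r$, and mass $O(\sqrt t)$ to slabs of width $t$. The shell $\{1-t\leq|x|\leq1\}$ has mass comparable to $1/|\log t|$. The choice $\phi(x)=(|x|-1)_+$, and the argument for \eqref{e:split} with a shell in place of the two balls, show that $\Theta(t)$ is also comparable to $1/|\log t|$ for small $t$. By \eqref{e:twosided}, $\Risk(n)$ is comparable to $1/\log n$, and (S) fails.
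\end{remark}

\section{Proof of Theorem \ref{t:all}}

By Lemma \ref{l:direct}, it suffices to prove (G$^\circ$), assuming (E$^\circ$) if $d\geq3$ and (S$^\circ$) if $d=2$. In the second case (E$^\circ$) holds as well, and we may use the same constants $K,\alpha$ in both conditions. Set $b=\alpha/13$.

\subsection{Heavy balls are close to each other}
We claim that for all sufficiently small $s>0$,
\begin{equation}\label{e:close}
\rho(B(A_+,s))\geq s^b\ \text{ and }\ \rho(B(A_-,s))\geq s^b\quad\Longrightarrow\quad|A_+-A_-|<s^b .
\end{equation}
Suppose that both masses are at least $m=s^b$ and that $D=|A_+-A_-|\geq s^b$.

If $d\geq3$, let $n=\lceil s^{-2/13}\rceil$. Then $Dm^3n^{-4}\geq s^{12/13}/16$, so \eqref{e:hyp} holds for small $s$. Also $n^{-\alpha}\leq s^{2b}\leq D/8$. Theorem \ref{t:twoballs} and (E$^\circ$) give
\[
c_\rho s^b\leq\Risk(n,B(z_n,D/8)^c)\leq Ks^{2b},
\]
which is impossible for small $s$.

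If $d=2$, let $\delta=8s^{1-b}$, so that $\delta\geq8s/D$. For small $s$ we have $\delta\leq1$ and $\delta^\alpha\leq8s^{2b}\leq D/8$. Lemma \ref{l:tilt} and (S$^\circ$) give $s^b/4\leq8Ks^{2b}$, which is again impossible for small $s$. This proves \eqref{e:close}.

\subsection{End of the proof of Theorem \ref{t:all}}
Let $t>0$ be small, and put
\[
\ell=\sqrt t,\qquad n=\lfloor\ell^{-b}/2\rfloor,\qquad s=n^{-\alpha}.
\]
Then $\ell^b\leq1/(2n)\leq s$, and $s$ is comparable to $t^{\alpha b/2}$. By \eqref{e:close} at radius $\ell$, the set $\{x:\rho(B(x,\ell))\geq\ell^b\}$ is contained in some ball $B(z,s)$. Proposition \ref{p:light} therefore applies to
\[
U=\R^d\setminus\big(B(z,s)\cup B(z_n,s)\big).
\]
Together with Lemma \ref{l:sheets} and (E$^\circ$), it gives
\[
\kappa(t,U)\leq2\Theta(t,U)\leq C\Risk(n,U)\leq CKs .
\]

It remains to pass from two exceptional balls to one. Apply \eqref{e:close} at radius $s$. Either one of the balls $B(z,s)$ and $B(z_n,s)$ has mass less than $s^b$, or both are contained in $B(z,2s^b)$. In each case there is a point $z'$ such that
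\[
\kappa\big(t,B(z',2s^b)^c\big)\leq CKs+s^b .
\]
This is the bound in (G$^\circ$) for small $t$, with any exponent less than $\alpha b^2/2$. Increasing the constant covers all $t\in(0,1]$. \qed

\begin{remark}
Symmetry can remove the exceptional ball. Suppose that $\rho$ is invariant under $x\mapsto-x$, and that $\rho(B(0,r))\leq K_0r^\beta$ for all $r$ and some $K_0,\beta>0$. The source \eqref{e:source} has these properties. A ball $B(z,r)$ is either contained in $B(0,2r)$ or disjoint from $B(-z,r)$. In the second case $\kappa(t,B(z,r))\leq\kappa(t,B(z,r)^c)$, because $-\Sigma$ is a sheet whenever $\Sigma$ is. Thus (G$^\circ$) implies (G). For such sources, (S) is equivalent to (G) when $d\geq2$, and both are equivalent to (E) when $d\geq3$.
\end{remark}

\end{document}
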